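\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dia}{\mathrm{dia}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{Weighted total variation convex clustering is NP-hard to tune}
\author{Claude}
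\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation based convex clustering replaces the NP-hard $k$-means problem by a convex one with two parameters, a penalty level and the scale of a Gaussian kernel. Xu, Xia and Ji showed that suitable parameters recover two clusters exactly whenever the distance between the clusters exceeds their diameters. This paper shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently checkable condition for exact clustering is both necessary and sufficient. Even when the distance exceeds $1-\varepsilon$ times the diameters, it is NP-hard to distinguish data that some parameters cluster exactly from data on which all parameters give Rand index at most $1/2+\varepsilon$. Deciding exact clustering is also strongly NP-hard for two clusters of lattice points in $\R^3$, with any $\ell_p$ penalty. With the kernel fixed, the number of clusters of $m$ points in $\R^3$ can rise and fall $2^{m^{\Omega(1)}}$ times along the solution path, and it is NP-hard to decide whether some penalty below a given level yields at most $k$ clusters. On the positive side, for the $\ell_1$ penalty with given weights and each fixed $k$, all outputs with at most $k$ clusters can be listed in polynomial time.
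\end{abstract}

\section{Introduction}
A clustering method receives $m$ feature vectors in $\R^n$, stored as the rows $A_1,\dots,A_m$ of a matrix $A$, and divides them into groups of similar rows. The standard $k$-means model can be written as
\begin{equation}\label{eq:kmeans}
\min_{X\in\R^{m\times n}}\|A-X\|_F^2\quad\text{s.t.}\quad X\text{ has at most $k$ distinct rows},
\end{equation}
where equal rows of $X$ indicate a common cluster. This problem is NP-hard already for $k=2$ \cite{ADHP}, which is a main reason for the interest in convex substitutes.

\subsection{TV-based convex clustering}
Convex clustering \cite{PDSD,LOL,HJBV} replaces the constraint in \eqref{eq:kmeans} by a total variation (TV) penalty. With the customary Gaussian weights, the model is
\begin{equation}\label{eq:model}
\widehat X(c,r)=\operatorname*{argmin}_{X}\ \frac12\|A-X\|_F^2+c\sum_{i<j}w_{ij}\|X_i-X_j\|_p,
\qquad w_{ij}=e^{-r\|A_i-A_j\|_2^2},
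\end{equation}
where $c,r>0$. The case $p=2$ is sum-of-norms clustering. The case $p=1$ is the model of Xu, Xia and Ji \cite{XXJ}, up to a factor $2$ in $c$. They showed that two clusters $\cS^{(0)},\cS^{(1)}$ are recovered exactly, for some $c$ and $r$, if
\begin{equation}\label{eq:sep}
\dist(\cS^{(0)},\cS^{(1)})>\max\{\dia(\cS^{(0)}),\dia(\cS^{(1)})\}.
\end{equation}
Other sufficient conditions are known for equal weights \cite{ZXLY,PDJB} and for general weights \cite{STY}. Partial recovery and error bounds are studied in \cite{JVZ,DM,RX}.

\subsection{The solution path and the number of clusters}
The number $k$ does not appear in \eqref{eq:model}. It is selected indirectly, by moving along the path $c\mapsto\widehat X(c,r)$. For equal weights, clusters only merge as $c$ grows \cite{CGR}, so the path has at most $m$ partitions and can be searched by bisection. General weights can cause splits. Hocking et al.\ \cite{HJBV} conjectured that exponentially decaying weights do not; see also \cite{CS,JV}. The procedure of \cite[Section 2.4]{XXJ} likewise assumes that the number of clusters is monotone in $c$.

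\subsection{Motivations and contributions}
Recovery theorems for \eqref{eq:model} say that good parameters exist when the data satisfy some condition. The natural goal of this line of work is a checkable condition that is also necessary, together with a way of finding the parameters. For given $(c,r)$, one convex program tells whether the clusters are recovered. Since only two real numbers remain to be chosen, the goal appears to be within reach.

We prove that it is not, unless $\mathrm P=\mathrm{NP}$. The constant in \eqref{eq:sep} is a sharp computational boundary. Above it, the answer is always yes. Arbitrarily close below it, one cannot efficiently tell whether the best parameters give perfect recovery or do essentially no better than chance (Theorem~\ref{thm:gap}). Exact recovery remains hard to decide in dimension three, for every $p$ (Theorem~\ref{thm:3d}). If $r$ is fixed, choosing $c$ is still NP-hard when $k$ is part of the input (Theorem~\ref{thm:path}). If both the weights and $k$ are fixed, the $\ell_1$ model can be tuned exactly in polynomial time (Theorem~\ref{thm:alg}).

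\subsection{Notations and definitions}
Sets are written in calligraphic letters, $[N]=\{1,\dots,N\}$, and $\one=(1,1,1)$. The quantities $\dist$ and $\dia$ are the smallest Euclidean distance between two sets and the largest one within a set. Rows of $A$ may repeat unless stated otherwise. The \emph{output clusters} are the classes of equal rows of $\widehat X(c,r)$, and $K(c,r)$ is their number. The \emph{Rand index} is the fraction of pairs of rows that the output and the true partition both join or both separate.

For numbers $y_v$ and symmetric numbers $\omega_{uv}\ge0$ indexed by a finite set $\cV$, and for $\cT\subseteq\cV$, put
\[
y(\cT)=\sum_{v\in\cT}y_v,\qquad \omega(\cT)=\sum_{u\in\cT,\ v\notin\cT}\omega_{uv}.
\]
All reductions are from 3-SAT, with truth values written as $\pm1$.

\section{Main results}
Let the rows of $A$ be divided into true clusters $\cS^{(0)},\dots,\cS^{(k-1)}$. The following notion is that of \cite{XXJ}.

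\begin{definition}
A matrix $X$ has the \emph{exact clustering property} if $X_i=X_j$ holds precisely when rows $i$ and $j$ belong to the same true cluster. A scale $r>0$ is \emph{feasible} if $\widehat X(c,r)$ has this property for some $c>0$.
\end{definition}

\subsection{Clustering data with two clusters}

\begin{theorem}[Exact clustering versus chance]\label{thm:gap}
Let $p=1$ and fix $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish the following two cases, given a data matrix and its two true clusters:
\begin{itemize}
\item[(i)] $\widehat X(c,r)$ has the exact clustering property for some $c,r>0$;
\item[(ii)] the Rand index of $\widehat X(c,r)$ is at most $1/2+\varepsilon$ for all $c,r>0$.
\end{itemize}
This holds even if the rows are distinct integer vectors with polynomially bounded entries, the clusters have equal sizes, and
\begin{equation}\label{eq:almost}
\dist(\cS^{(0)},\cS^{(1)})>(1-\varepsilon)\max\{\dia(\cS^{(0)}),\dia(\cS^{(1)})\}.
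\end{equation}
\end{theorem}

\begin{remark}
Both constants are optimal. Setting $\varepsilon=0$ in \eqref{eq:almost} gives \eqref{eq:sep}, under which case (i) always holds. For large $c$ there is a single output cluster, and its Rand index is already $1/2-O(1/m)$.
\end{remark}

The data in Theorem~\ref{thm:gap} have high dimension. Neither this nor the $\ell_1$ norm is needed for the hardness of exact clustering.

\begin{theorem}[Exact clustering in three dimensions]\label{thm:3d}
From a 3-CNF formula $\Phi$ one can construct in polynomial time a matrix $A\in\mathbb Z^{m\times3}$, with polynomially bounded entries and two true clusters, such that the following holds for every $1\le p\le\infty$. If $\Phi$ is unsatisfiable, no scale is feasible. Otherwise, the set of feasible scales has at least as many connected components as $\Phi$ has satisfying assignments. In particular, the existence of parameters with the exact clustering property is strongly NP-hard to decide.
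\end{theorem}

\begin{remark}[Shape of the feasible range]
Under \eqref{eq:sep}, all large $r$ are feasible. In contrast, a formula without clauses gives a feasible set with at least $2^{m^\delta}$ components, for an absolute constant $\delta>0$. This has an unconditional consequence. Suppose that feasibility of $r$ were expressed by a Boolean combination of $B$ polynomial inequalities of degree at most $B$ in the weights, with coefficients depending arbitrarily on the data. For our data, each is an inequality in $e^{-r}$ of degree at most $Bm^{O(1)}$. Counting roots gives $B^2m^{O(1)}\ge2^{m^\delta}$.
\end{remark}

\subsection{Clustering data into $k$ clusters with a fixed kernel}
Now suppose that $r$ is fixed and no labels are given. The error $\|A-\widehat X\|_F$ is nondecreasing in $c$. To use the path for \eqref{eq:kmeans}, one therefore wants $c$ as small as possible subject to $K(c,r)\le k$. The value of $r$ is only a normalization here, since the change $(A,c,r)\mapsto(aA,ac,r/a^2)$ preserves the output clusters.

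\begin{theorem}[Complexity of the path]\label{thm:path}
Fix $1\le p\le\infty$ and $r=\ln2$. Let $\Phi$ be a 3-CNF formula with $N$ variables and $J\ge1$ clauses, let $k=2N+J+5$, and let $Q>k$ be an integer. In time polynomial in $Q$ one can construct $A\in\mathbb Q^{m\times3}$ and a rational $\bar c>0$ with the following properties.
\begin{itemize}
\item[(i)] There are numbers $c_z\in(0,\bar c)$, $z\in\{\pm1\}^N$, strictly decreasing in the lexicographic order of $z$, such that $K(c_z,r)\le k$ if $z$ satisfies $\Phi$, and $K(c_z,r)\ge Q$ otherwise.
\item[(ii)] If $\Phi$ is unsatisfiable, then $K(c,r)\ge Q$ for every $c\in(0,\bar c]$.
\end{itemize}
Hence it is NP-hard to decide whether $K(c,r)\le k$ for some $c\le\bar c$.
\end{theorem}

\begin{remark}
Let $\Phi$ be the single clause saying that $z_N$ is true, and let $Q=k^2$. As $c$ increases, the number of clusters alternates $2^N-1$ times between at most $k$ and at least $k^2$, while $m=N^{O(1)}$. So the path can be very far from a dendrogram.
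\end{remark}

\subsection{Connections to related works}
The results of \cite{XXJ,ZXLY,PDJB,STY} give sufficient conditions for recovery. The theorems above limit how far any such condition can be improved.

Long regularization paths are known for other models. The lasso path can have exponentially many pieces \cite{MY}, and the weighted fused lasso on a chain has quadratically many in the worst case \cite{BFR}. Carstensen \cite{Car} and Mulmuley \cite{Mul} constructed parametric minimum cut problems with superpolynomially many breakpoints. The closest works on tuning are those of Balcan and Sharma \cite{BS}, who showed that minimum cut labelings can oscillate rapidly with a Gaussian bandwidth, and of Sharma \cite{Sha}, who proved NP-hardness of tuning a lasso penalty and of tuning a linkage exponent to obtain a prescribed split.

The model \eqref{eq:model} poses additional difficulties. The same points serve as the signal and determine the weights, and no weight is zero. Moreover, Theorems~\ref{thm:gap} and~\ref{thm:3d} must exclude every $(c,r)$, including small $r$, where all points interact strongly.

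Several of our tools are borrowed. The description of TV level sets by minimum cuts is classical \cite{Hoc,Cha}. Encoding a Boolean vector in the digits of one real number, and testing it by a quadratic, is an idea from non-convex quadratic programming \cite{PV,Mat}. Doubling the variables to turn a quadratic into a cut function, and the symmetry argument in Step~3 of Appendix~\ref{app:path}, come from roof duality \cite{HHS}. The digit reader in that appendix is in the spirit of \cite{Car,Mul}.

\subsection{A clustering procedure for fixed $k$}
By Theorem~\ref{thm:path}, bisection on the number of clusters is unreliable, and following the whole path can take superpolynomial time. The outputs with few clusters can nevertheless be found exactly.

\begin{theorem}[Listing the outputs with few clusters]\label{thm:alg}
Let $p=1$. Let the data and arbitrary weights $w_{ij}\ge0$ be given as rational numbers of total bit length $L$. The set of $c>0$ that give at most $k$ clusters is a union of $L^{O(k)}$ intervals, possibly single points, on each of which the partition is constant. These intervals and partitions can be computed in time $L^{O(k)}$.
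\end{theorem}

The procedure treats each column separately and starts from the partition with one block. It then repeats the following step $k-1$ times. For each partition found in the previous round, it divides the relevant range of $c$ into polynomially many pieces, solves the model once on each piece, and splits a block at its widest gap. The pieces are chosen so that this gap cannot close within a piece. Details are in Appendix~\ref{app:alg}. In particular, the hardness in Theorem~\ref{thm:gap} is caused by the choice of the kernel scale.

\section{Conclusion}
The weighted TV model is easy to solve for given parameters, but NP-hardness returns when the parameters must be chosen. For two clusters this happens immediately below the separation ratio of \cite{XXJ}. These are worst-case results, based on exponentially narrow parameter windows, and they do not conflict with good behavior on random data. We leave open the case $n=2$, and the analogues of Theorems~\ref{thm:gap} and~\ref{thm:alg} for $p=2$.

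\appendix
\section{Proof of Theorems \ref{thm:gap} and \ref{thm:3d}}
Both proofs have three steps. We relate the output clusters to minimum cuts, encode a formula in a network whose capacities are powers of $\theta=e^{-4r}$, and realize this network by data.

\subsection{A scalar problem and its level sets}
Let $\cV$ be a finite set with masses $m_v>0$, loads $y_v\in\R$ and symmetric capacities $\omega_{uv}\ge0$. For $\lambda>0$ consider
\begin{equation}\label{eq:scalar}
\min_x\ \sum_v\Big(\frac12m_vx_v^2-y_vx_v\Big)+\lambda\sum_{u<v}\omega_{uv}|x_u-x_v|.
\end{equation}
For $p=1$, each column of $\widehat X$ solves such a problem with unit masses. The minimizer $x$ is unique and continuous in $\lambda$. It is characterized by
\begin{equation}\label{eq:kkt}
y_v-m_vx_v=\lambda\sum_u\omega_{uv}\sigma_{vu},\qquad \sigma_{vu}=-\sigma_{uv}\in[-1,1],\qquad \sigma_{vu}=1\text{ if }x_v>x_u.
\end{equation}
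Summing over the set where $x$ is largest, or smallest, gives $|x_v|\le\max_u|y_u|/m_u$. Define
\[
H_\ell(\cT)=\lambda\omega(\cT)-y(\cT)+\ell\,m(\cT).
\]

\begin{lemma}[\cite{Hoc,Cha}]\label{lem:level}
The sets $\{x>\ell\}$ and $\{x\ge\ell\}$ are the smallest and the largest minimizer of $H_\ell$.
\end{lemma}
\begin{proof}
Summing \eqref{eq:kkt} over $\cT$ gives $H_\ell(\cT)\ge\sum_{v\in\cT}m_v(\ell-x_v)$, with equality for these two sets. The right side is minimized exactly by the sets between them.
\end{proof}

\begin{lemma}\label{lem:two}
Assume that all capacities are positive, $y(\cV)=0$ and $y(\cS)>0$. Say that $x$ \emph{recovers} $\cS$ if it takes one value on $\cS$ and a different single value on $\cV\setminus\cS$.
\begin{itemize}
\item[(i)] If $\cS$ is the unique maximizer of $y(\cT)/\omega(\cT)$ over $\emptyset\ne\cT\ne\cV$, then $x$ recovers $\cS$ for all $\lambda$ slightly below $\lambda^*=y(\cS)/\omega(\cS)$.
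\item[(ii)] If $x$ recovers $\cS$, then $\omega(\cT)>\omega(\cS)$ for every $\cT\ne\cS$ with $y(\cT)=y(\cS)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) At $\lambda^*$ the minimizers of $H_0$ are exactly $\emptyset,\cS,\cV$, so $x=0$ by Lemma~\ref{lem:level}. By continuity, for $\lambda$ near $\lambda^*$ every set $\{x>\ell\}$ is one of these three. For $\lambda<\lambda^*$ we have $H_0(\cS)<0=H_0(\emptyset)=H_0(\cV)$, so $\{x>0\}=\cS$.

(ii) Since $\sum_vm_vx_v=0$, the two values have opposite signs. Thus $H_0$ has a unique minimizer, which is $\cS$ or its complement. It is $\cS$, because $y(\cS)>0$. Hence $H_0(\cT)>H_0(\cS)$.
\end{proof}

\subsection{A network that tests the digits of its parameter}
A \emph{network} is an undirected multigraph in which each edge has an integer \emph{exponent} $e$ and capacity $\theta^e$, where $0<\theta<1$. If $f$ is a polynomial with nonnegative integer coefficients, an ``edge of capacity $f(\theta)$'' means the corresponding bundle of parallel edges. We write $\kappa(\cT)$ for the capacity of the cut $\cT$.

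Let $\Phi$ be a 3-CNF formula in $N$ variables, with distinct variables in each clause. For $\cJ\subseteq[N]$ and $z\in\{\pm1\}^{\cJ}$ write $\val z=\sum_{j\in\cJ}z_j\theta^j$. Put
\[
\psi=1-10\theta,\qquad \mu=\theta^{2N+2},\qquad \cI=(1/12,1/8),
\]
and, for $z\in\{\pm1\}^N$,
\[
\cU_z=\{\theta\in\cI:|\psi-\val z|<2\theta^{N+1}\}.
\]
On $\cI$ we have $\sum_{l>j}\theta^l\le\frac87\theta^{j+1}\le\frac17\theta^j$. So distinct $z,z'\in\{\pm1\}^N$ satisfy
\begin{equation}\label{eq:apart}
|\val z-\val{z'}|\ge\theta^N,
\end{equation}
and the open sets $\cU_z$ are pairwise disjoint.

\begin{proposition}\label{prop:net}
One can construct in polynomial time a network $\mathcal N$ with terminals $s\ne h$, and a polynomial $P$ of degree $2N+2$ with positive, polynomially bounded integer coefficients. The exponents of $\mathcal N$ lie in $[0,2N+2]$, and its edges of exponent $0$ connect all vertices. Its minimum $s$--$h$ cut capacity $\Gamma(\theta)$ has the following properties.
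\begin{itemize}
\item[(a)] If $\theta\notin\cI$, then $\Gamma\le\kappa(\{s\})\le P$.
\item[(b)] If $\theta\in\cI$ and $\Gamma>P-\mu$, then $\theta\in\cU_z$ for a satisfying assignment $z$.
\item[(c)] For each satisfying assignment $z$, some $\theta\in\cU_z$ has $\Gamma\ge P+\mu$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The tests.} A test is a triple $(\cJ,\alpha,\rho)$, where $\cJ\subseteq[N]$ and $\alpha,\rho\in\mathbb Z[\theta]$. It is \emph{passed} at $\theta$ if $|\alpha-\val z|>\rho$ for all $z\in\{\pm1\}^{\cJ}$. We use two kinds.
\begin{itemize}
\item A digit test for each $j\in[N]$ and $a\in\{-2,0,2\}$, with $\cJ=[j-1]$, $\alpha=\psi-a\theta^j$ and $\rho=(1-2\theta)\theta^j$.
\item A test for each clause. Here $\cJ$ consists of the variables not in the clause, $\rho=2\theta^{N+1}$, and $\alpha=\psi-\val\zeta$, where $\zeta\in\{\pm1\}^{[N]\setminus\cJ}$ falsifies the clause.
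\end{itemize}
To each test attach the following function of $z,z'\in\{\pm1\}^{\cJ}$:
\begin{equation}\label{eq:F}
F(z,z')=(\alpha-\val z)(\alpha-\val{z'})+\sum_{j\in\cJ}\theta^{2j}(1-z_jz'_j)-\rho^2-\mu.
\end{equation}
Number these functions $F_1,F_2,\dots$, and add the function of no sign variables
\[
F_0=4\theta^2-\psi^2=(12\theta-1)(1-8\theta).
\]

\emph{The network.} Up to a polynomial in $\theta$ alone, \eqref{eq:F} equals
\[
-\alpha\sum_j\theta^j(z_j+z'_j)+\sum_{j\ne l}\theta^{j+l}z_jz'_l.
\]
For $F_i$ take terminals $h_i,h_{i+1}$ and new vertices $v_j^+,v_j^-$ for $j\in\cJ$. Consider a cut $\cT$ containing $h_i$ but not $h_{i+1}$. Let $\chi=1$ on $\cT$ and $\chi=-1$ elsewhere, and read $z_j=\chi(v_j^+)$, $z_j'=-\chi(v_j^-)$. An edge $uv$ of capacity $2f$ contributes $f-f\chi(u)\chi(v)$ to the cut.

Join $v_j^+$ to $v_l^-$ with capacity $2\theta^{j+l}$ for $j\ne l$. This produces the quadratic terms. Write each linear term as $(f_+-f_-)\chi(v)$, where $f_\pm$ have nonnegative integer coefficients and $f_\pm(0)\ge1$. Join $v$ to $h_{i+1}$ with capacity $2f_+$ and to $h_i$ with capacity $2f_-$. The cut capacity is now $F_i(z,z')+R_i(\theta)$, where $R_i$ has degree at most $2N+2$ and polynomially bounded integer coefficients. For $i=0$ there are no edges yet, and $R_0=-F_0$.

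Let $P=\Lambda\sum_{e=0}^{2N+2}\theta^e$, where $\Lambda$ is the least positive integer exceeding all coefficients of all $R_i$. Join $h_i$ to $h_{i+1}$ with capacity $P-R_i$. Let $s=h_0$, and let $h$ be the last terminal. The pieces are in series, so
\[
\Gamma=P+\min_i\min_{z,z'}F_i(z,z'),\qquad \kappa(\{s\})=P+F_0.
\]
This gives (a) and the structural claims.

\emph{Proof of (b).} Taking $z'=z$ in \eqref{eq:F} shows that all tests are passed. We choose $z_1,\dots,z_N$ so that $\psi_j=\psi-\sum_{l\le j}z_l\theta^l$ satisfies $|\psi_j|<2\theta^{j+1}$. For $j=0$ this holds because $\theta\in\cI$. Given $z_1,\dots,z_{j-1}$, the number $\psi_{j-1}/\theta^j$ lies in $(-2,2)$. By the digit tests, its distance from each of $-2,0,2$ exceeds $1-2\theta$. So it is at distance less than $2\theta$ from some $z_j\in\{\pm1\}$, as required. Thus $\theta\in\cU_z$. If $z$ falsified a clause, the test of that clause would fail.

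\emph{Proof of (c).} Let $z^*$ satisfy $\Phi$. At the two ends of $\cI$ we have $\psi=2\theta$ and $\psi=-2\theta$, while $|\val{z^*}|\le\frac87\theta$. Choose $\theta\in\cI$ with $\psi=\val{z^*}$. Then $F_0\ge2\theta^2\ge\mu$.

For any other test, first suppose that $z\ne z'$, and let $l$ be the first index where they differ. The product in \eqref{eq:F} is at least $-\frac14(\val z-\val{z'})^2\ge-\frac{64}{49}\theta^{2l}$. The sum is at least $2\theta^{2l}$, and $\rho\le2\theta^{l+1}\le\frac14\theta^l$. Hence $F\ge\frac12\theta^{2l}\ge\mu$.

Now let $z=z'$, so that $F=(\alpha-\val z)^2-\rho^2-\mu$. In a digit test,
\[
\alpha-\val z=\sum_{l<j}(z^*_l-z_l)\theta^l+(z_j^*-a)\theta^j+\sum_{l>j}z_l^*\theta^l.
\]
If $z$ agrees with $z^*$ on $[j-1]$, this has absolute value at least $(1-\frac87\theta)\theta^j$. If they first differ at $l<j$, its absolute value is at least $(2-\frac37)\theta^l\ge\theta^j$. In both cases
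\[
F\ge\big[(1-\tfrac87\theta)^2-(1-2\theta)^2\big]\theta^{2j}-\mu\ge\theta^{2j+1}-\mu\ge\mu.
\]
In a clause test, the assignment $(\zeta,z)$ differs from $z^*$. By \eqref{eq:apart}, $F\ge(1-5\theta^2)\theta^{2N}\ge\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}
\emph{The graph.} Fix an integer $Q\ge2/\varepsilon$. Put $b_q=(5Q)^q$ for $q\in[Q]$, and $b=\sum_qb_q$. These are constants. Build a graph on a set $\cS$ as follows.
\begin{itemize}
\item For each $q$ take a copy of $\mathcal N$ with every edge repeated $b_q$ times, and call its first terminal $s_q$. The copies share the terminal $h$ and no other vertex.
\item Replace each edge of exponent $e$ by a path of two edges with exponents $0$ and $e$. The graph becomes simple, and the minimum $s_q$--$h$ cut remains $b_q\Gamma$.
\item For each monomial $\theta^e$ of $bP$, counted with multiplicity, add a \emph{port} of type $e$, joined to $h$ with exponent $-1$.
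\item Let $m_0$ be the number of vertices so far, and let $M=100Qm_0$. Attach a \emph{group} of $M$ new leaves to each $s_q$, with exponent $0$.
\end{itemize}
Take a mirror copy $\bar\cS$, and join each port of type $e$ to its mirror image with exponent $e$. The true clusters are $\cS$ and $\bar\cS$, and $m=2(QM+m_0)$. Edges of capacity at least $1$ connect each side, and also the whole graph. Note that $m_0\ge bP(1)$.

Let $E=2N+3+\lceil\log_2m\rceil$, so that $m^3\theta^E<\mu$ on $\cI$. Let $e_{ij}$ be the exponent of the edge $ij$, and put $e_{ij}=E$ for nonadjacent pairs.

\emph{The data.} Put $Y=2m$. The first column $y$ of $A$ equals $Yb_q$ on group $q$, equals $-Yb_q$ on its mirror image, and vanishes elsewhere. For each pair $\{i,j\}$, add $2(E-e_{ij})+(y_i-y_j)^2/2$ columns equal to the indicator of $\{i,j\}$. Then add indicators of single rows until every row has exactly $W$ ones in the added columns. With $D=2W-4E$, this gives
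\[
\|A_i-A_j\|_2^2=D+4e_{ij}\in[2W-4E-4,\ 2W].
\]
A polynomially large $W\ge2(E+1)/\varepsilon$ suffices, and then \eqref{eq:almost} holds. Each column of $\widehat X$ solves \eqref{eq:scalar} with unit masses, $\omega_{ij}=\theta^{e_{ij}}$ and $\lambda=ce^{-rD}$. Let $x$ denote the first column of $\widehat X$.

If $\lambda\ge2$, all other columns of $\widehat X$ are constant. Indeed, suppose one is not, and let $\cT$ be the set where it attains its maximum, which is positive. Summing \eqref{eq:kkt} over $\cT$ gives $\lambda\omega(\cT)<2$, whereas $\omega(\cT)\ge1$.

\emph{The satisfiable case.} Take $\theta$ from Proposition~\ref{prop:net}(c). Put $\hat y=y/(MY)$ and $\eta=\mu/(P+\mu)$, so that $m^2\theta^E<\eta\le1/2$. We construct a flow with net supply $P\hat y_i$ at vertex $i$. Each leaf of group $q$ sends $Pb_q/M$ to $s_q$. A multiple of a maximum flow carries $Pb_q$ from $s_q$ to $h$. Each port of type $e$ passes $\theta^e$ to its mirror image. On $\bar\cS$ we use the reversed flow.

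Every edge within a side is used to at most the fraction $1-\eta$ of its capacity. A set $\cT\ne\cS$ with $\hat y(\cT)>0$ splits one of the sides, so it cuts such an edge of capacity at least $1$. Since $\hat y(\cT)\le b=\hat y(\cS)$, we get
\[
\omega(\cT)\ge P\hat y(\cT)+\eta\ge\frac{\hat y(\cT)}{b}(bP+\eta),
\qquad
\omega(\cS)\le bP+m^2\theta^E<bP+\eta.
\]
Thus Lemma~\ref{lem:two}(i) applies. Moreover $\omega(\cS)\le M$, so $\lambda^*\ge Yb>2$. For $\lambda$ slightly below $\lambda^*$, the first column recovers $\cS$ and all other columns are constant. This is the exact clustering property.

\emph{The unsatisfiable case.} Now $\Gamma\le P$ for all $\theta\in(0,1)$, by Proposition~\ref{prop:net}(a),(b). Fix any $c,r>0$.

By uniqueness, $x$ is constant on each group and satisfies $x_{\bar\imath}=-x_i$, where $\bar\imath$ is the mirror image of $i$. Also $x\ge0$ on $\cS$. To see this, replace $x$ by $|x|$ on $\cS$ and by $-|x|$ on $\bar\cS$. The quadratic term does not increase, and the terms for the pairs $i\bar\imath$ are unchanged. Two distinct vertices $i,j\in\cS$ and their mirror images contribute $2\omega_{ij}|x_i-x_j|+2\theta^E|x_i+x_j|$ to the remaining penalty. This does not increase either, since $\omega_{ij}\ge\theta^E$. Uniqueness proves the assertion.

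We claim that at most one group takes any given value $\ell>0$. For $\cH\subseteq[Q]$, consider the sets $\cT\subseteq\cS$ that contain the groups in $\cH$ and avoid the other groups. Let $\Psi(\cH)$ be the minimum of $H_\ell$ over these sets.

The minimum of $\kappa$ over the same sets is $\Gamma\sum_{q\in\cH}b_q$. A union of minimum cuts attains this value. Conversely, if $h\in\cT$, the paths through the ports contribute at least $bP\ge b\Gamma$. If $h\notin\cT$, each $q\in\cH$ contributes at least $\min\{M,b_q\Gamma\}=b_q\Gamma$.

For these sets, $|\cT|$ is within $m_0$ of $M|\cH|$. The number of nonadjacent pairs across the cut is within $5QMm_0=M^2/20$ of $M^2|\cH|(2Q-|\cH|)$. Put $\delta=MY-\lambda\Gamma$ and $\Xi=\ell M+\lambda\theta^EM^2>0$. Then
\[
\Big|\Psi(\cH)+\delta\sum_{q\in\cH}b_q-\ell M|\cH|-\lambda\theta^EM^2|\cH|(2Q-|\cH|)\Big|\le\frac\Xi4.
\]
The increments of $j\mapsto j(2Q-j)$ on $\{0,\dots,Q\}$ lie in $[1,2Q-1]$. Hence, for $q\notin\cH$,
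\begin{equation}\label{eq:increment}
\Xi/2\le\Psi(\cH\cup\{q\})-\Psi(\cH)+\delta b_q\le2Q\,\Xi.
\end{equation}
Suppose that group $q$ has value $\ell$. By Lemma~\ref{lem:level}, $\Psi$ has one minimizer containing $q$ and another not containing $q$. Apply \eqref{eq:increment} to the removal of $q$ from the first and to its addition to the second. This gives $\Xi/2\le\delta b_q\le2Q\Xi$. Since $b_{q+1}/b_q=5Q$, at most one $q$ qualifies, as claimed.

Every nonzero level of $x$ therefore has at most $M+m_0\le2M$ rows. If $\lambda\ge2$, the zero level is empty or is a single output cluster with equally many rows from both sides. If $\lambda<2$, then \eqref{eq:kkt} gives $|x_i-y_i|<2m=Y$ on all groups, so the zero level has at most $2m_0$ rows. In either case, every output cluster $\cC$ has imbalance
\[
\Delta_{\cC}=\big||\cC\cap\cS|-|\cC\cap\bar\cS|\big|\le2M\le m/Q.
\]
Counting pairs, and using $\sum_{\cC}\Delta_{\cC}\le m$, the Rand index is
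\[
\frac12+\frac{\sum_{\cC}\Delta_{\cC}^2-m/2}{m(m-1)}\le\frac12+\frac2Q\le\frac12+\varepsilon.
\]
This proves Theorem~\ref{thm:gap}.\qed

\subsection{Realizing a network in three dimensions}
Each vertex will be represented by a set of points, called its \emph{body}. The bodies are concentric rings with arms, so their means nearly coincide.

\begin{lemma}\label{lem:embed}
Let a network on $[\nu]$ have $G$ edges with exponents in $[0,E]$, where $E\ge1$, and let $y_v\in[-1,1]$ be rational. Put $d=4E+1$ and $D=d^2$. In time polynomial in $\nu,G,E$ and the bit length of $y$, one can construct bodies $\cB_v\subset\mathbb Q^3$, integral if $y$ is, with the following properties.
\begin{itemize}
\item[(i)] $\cB_v$ has an even number of points, which sum to $y_v\one$. It is connected by steps of length at most $3$.
\item[(ii)] Each edge $uv$ of exponent $e$ has its own two \emph{contact pairs} $(\xi,\xi')$ and $(-\xi,-\xi')$ in $\cB_u\times\cB_v$, at squared distance $D+4e$. All other pairs from different bodies have squared distance at least $D+4E$.
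\item[(iii)] There are $O((\nu+G)^2E)$ points. Their coordinates are $O((\nu+G)E)$, and their third coordinates lie in $[-11d,11d]$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $U=10d$ and $\rho_v=(G+v)U$. Start $\cB_v$ with the ring of lattice points $(\xi_1,\xi_2,0)$ satisfying $\max(|\xi_1|,|\xi_2|)=\rho_v$.

Let the $g$th edge join $u<v$ and have exponent $e$. By Legendre's three-square theorem, every positive integer congruent to $1$ modulo $4$ is a sum of three squares. So exhaustive search finds integers $a_1\ge a_2\ge a_3\ge0$ with $a_1^2+a_2^2+a_3^2=D+4e$. They satisfy $d/2\le a_1\le d$. Add to $\cB_u$ and $\cB_v$, respectively, the lattice points on the two arms
\begin{gather*}
(\rho_u,gU,0)\to(\rho_u,gU,U)\to(\rho_v-5d,\ gU,\ U),\\
(\rho_v,gU+a_2,0)\to(\rho_v,gU+a_2,U+a_3)\to(\rho_v-5d+a_1,\ gU+a_2,\ U+a_3).
\end{gather*}
Add also the negatives of these points. The tips of the arms form the contact pairs.

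Any other pair on the two horizontal segments has squared distance at least $D+2a_1+1\ge D+4E$. All remaining pairs from different bodies are at distance at least $5d$. Indeed, a vertical segment is at least $5d$ from the other arm of its edge in the first coordinate. Arms of different edges differ by at least $9d$ in the second coordinate. An arm is at least $U$ from all negated arms and from the rings of other bodies. Distinct rings are at least $U$ apart.

Each body is now symmetric about the origin and does not contain it. Finally, move the point $(0,\rho_v,0)$ by $y_v\one$. This gives (i) and preserves (ii). Part (iii) follows from the construction.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let the entries of $A\in\R^{m\times3}$ be bounded by $R$. Let its rows be partitioned into bodies $\cB_v$ with sums $y_v\one$. Let $x$ solve \eqref{eq:scalar} with
\[
m_v=|\cB_v|,\qquad\omega_{uv}=\sum_{i\in\cB_u,\,j\in\cB_v}w_{ij},\qquad\lambda=3^{1/p-1}c,
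\]
and put $X_i^\circ=x_v\one$ for $i\in\cB_v$. Then $\widehat X=X^\circ$ under either of these conditions.
\begin{itemize}
\item[(i)] $\widehat X$ is constant on every body.
\item[(ii)] Each body is connected by pairs of weight at least $w_{\rm in}$, all weights between bodies are at most $w_{\rm out}$, and $w_{\rm in}\ge6m^2w_{\rm out}$, $cw_{\rm in}\ge12mR$.
\end{itemize}
\end{lemma}
\begin{proof}
The vector $g=3^{1/p-1}\one$ has dual norm $1$, and its inner product with $\one$ is $\|\one\|_p$. For $i\in\cB_v$ and $j\in\cB_u$ with $u\ne v$, put $Z_{ij}=\sigma_{vu}g$. This is a subgradient of $\|\cdot\|_p$ at $X^\circ_i-X^\circ_j$. By \eqref{eq:kkt}, the residuals
\[
A_i-X_i^\circ-c\sum_{j\notin\cB_v}w_{ij}Z_{ij},\qquad i\in\cB_v,
\]
sum to zero on each body. So $X^\circ$ is optimal among matrices constant on bodies, which proves (i).

Under (ii), the $\ell_1$ norms of all residuals sum to at most $6mR+3cm^2w_{\rm out}\le cw_{\rm in}$. Route the residuals along a spanning tree of each body whose weights are at least $w_{\rm in}$. The flow on a tree edge has the form $cw_{ij}Z_{ij}$ with $\|Z_{ij}\|_1\le1$, so $Z_{ij}$ is a subgradient at $0$. Put $Z_{ij}=0$ on the other internal pairs. Then $Z$ is antisymmetric and $A_i-X_i^\circ=c\sum_jw_{ij}Z_{ij}$ for all $i$. This is the optimality condition for \eqref{eq:model}.
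\end{proof}

\subsection{Proof of Theorem \ref{thm:3d}}
Let $\cS$ be the vertex set of $\mathcal N$. Add a vertex $t$, joined to $h$ with capacity $P$, and let $\kappa$ refer to the resulting network. Add one further edge $ht$ of exponent $E\ge2N+2$, which is not counted in $\kappa$. Its purpose is to exclude small $r$.

Apply Lemma~\ref{lem:embed} with $y_s=1$, $y_t=-1$ and all other loads zero, obtaining $m_0$ points. Give each of the four contact points of the further edge multiplicity $5m_0$. The sums of the bodies are unchanged, and $m\le21m_0$. The true clusters are $\cB_t$ and the union of all other bodies.

For the capacities of Lemma~\ref{lem:rigid}, we have
\[
\omega(\cT)=2e^{-rD}\big(\kappa(\cT)+\eta(\cT)\big),\qquad0\le\eta(\cT)\le m(\cT)\,m\,\theta^E.
\]
For every $\theta\in(0,1)$, the repeated points give
\begin{equation}\label{eq:ballast}
\eta(\cS)\ge25m_0^2\theta^E\ge\eta(\{s\}).
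\end{equation}
Both $m$ and the coordinate bound $R$ grow at most linearly in $E$. So a polynomially bounded $E$ ensures that $m^2\theta^E<\mu$ on $\cI$ and that $e^{(D-9)/2}\ge24m^3R$.

Suppose that $r$ is feasible. By Lemmas~\ref{lem:rigid}(i) and~\ref{lem:two}(ii), $\omega(\cT)>\omega(\cS)$ whenever $s\in\cT\subsetneq\cS$. Take $\cT=\{s\}$. By \eqref{eq:ballast}, $\kappa(\{s\})>P$, so $\theta\in\cI$ by Proposition~\ref{prop:net}(a). Next take a minimum $s$--$h$ cut of $\mathcal N$ for $\cT$. This gives $\Gamma>P-\mu$. By Proposition~\ref{prop:net}(b), $\theta\in\cU_z$ for a satisfying $z$.

Conversely, let $z$ be satisfying, and take $\theta\in\cU_z$ from Proposition~\ref{prop:net}(c). The sets of positive load are those with $s\in\cT\subseteq\cS$, and all have load $1$. If such a set omits $h$, then $\kappa(\cT)\ge P+\mu$. If it contains $h$ and differs from $\cS$, then $\kappa(\cT)\ge P+1$. Since $\eta(\cS)<\mu$, Lemma~\ref{lem:two}(i) applies, with $\lambda^*\ge e^{rD}/m^2$.

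Choose $\lambda\ge\lambda^*/2$ for which $x$ recovers $\cS$. We have $c\ge\lambda$ and $r>1/2$. Therefore Lemma~\ref{lem:rigid}(ii) holds with $w_{\rm in}=e^{-9r}$ and $w_{\rm out}=e^{-rD}$, and $r$ is feasible.

In the variable $\theta$, the feasible set is thus covered by the disjoint open sets $\cU_z$ of satisfying assignments, and it meets each of them.\qed

\section{Proof of Theorem \ref{thm:path}}\label{app:path}
Here $\theta=1/16$. Hexadecimal expansion allows an edge to have any nonnegative capacity that is bounded by a constant and has polynomially many digits. Each clause has three literals, and repetitions are now allowed. Let $\gamma$ be the largest power of $\theta$ with $\gamma\le1/(100(N+J+Q)^2)$, and put $\beta_i=\theta^{2N}\gamma^{i+1}$ for $0\le i\le5$.

\emph{Step 1: the construction.} The \emph{inner} vertices, their loads $y$, their biases $f$ and their edges are as follows.
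\[
\begin{array}{l|c|c|l}
\text{vertex}&y&f&\text{edge capacities}\\\hline
v_j^\pm,\ j\in[N]&\pm\theta^j&-\beta_0&\theta^{j+l}\text{ between }v_j^+\text{ and }v_l^-,\ l\ne j\\
g_C,\ C\text{ a clause}&0&2\beta_1&\beta_1\text{ to each of the three literals of }C\\
o&0&-(J-1)\beta_2&\beta_2\text{ to each }g_C\\
a_q,\ q\in[Q]&0&-q\beta_3&q\beta_3\text{ to }o;\ \ \beta_4\text{ to }a_{q+1}\text{ if }q<Q
\end{array}
\]
The vertex $v_j^\pm$ stands for the literal $z_j=\pm1$. Add vertices $s,t$ with loads $1,-1$. Join each inner vertex $v$ with capacity $|f_v-10y_v|$ to $s$ if $f_v-10y_v>0$, and to $t$ otherwise. The total capacity of the network is less than $2$.

Apply Lemma~\ref{lem:embed}. Repeat pairs of opposite ring corners until all bodies have the same size $\bar m$. Add the $Q$ \emph{extra rows} $(13d+jE)\one$, $j\in[Q]$. Their distance from all bodies is at least $2d$. Let $R$ be the largest absolute coordinate, and put $c_0=12\cdot2^9mR$. Since $m$ and $R$ grow at most linearly in $E$, a polynomially bounded $E$, at least as large as all exponents, satisfies
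\begin{equation}\label{eq:Elarge}
m^2\theta^E\le\beta_5,\qquad 2^{E^2}\ge2^{20}m^2R.
\end{equation}
Put $\lambda=3^{1/p-1}c$ and $\tau=2^{D-1}/\lambda$. Define $c_z$ by $\tau=10+\val z$, and choose a rational $\bar c$ for which $\tau\in[8,9]$. The numbers $c_z$ lie in $(c_0,\bar c)$ and are ordered as stated.

\emph{Step 2: reduction to the inner vertices.} If $c\le c_0$, the optimality condition shows that each coordinate of an extra row moves by at most $c_0m2^{-3E^2}<1/2$. These rows remain distinct, and $K(c,r)\ge Q$. If $c=c_z$, regard the extra rows as one body. By \eqref{eq:Elarge}, Lemma~\ref{lem:rigid}(ii) applies with $w_{\rm in}=2^{-3E^2}$ and $w_{\rm out}=2^{-D}$. So at $c_z$ the extra rows lie in one output cluster.

For the rest of the proof let $c_0\le c\le\bar c$, so that $\tau\ge8$. Regard each extra row as its own body. Lemma~\ref{lem:rigid}(ii) applies with $w_{\rm in}=2^{-9}$ and $w_{\rm out}=2^{-3E^2}$, so $\widehat X=x_v\one$ on $\cB_v$. For the network vertices put $\xi_v=\tau\bar mx_v$. Equation \eqref{eq:kkt} becomes
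\[
\xi_v=\tau y_v+\zeta_v-\sum_u\kappa_{uv}\sigma_{vu},\qquad\sum_v|\zeta_v|\le m^2\theta^E\le\beta_5,
\]
where $\zeta$ collects the contributions of all non-contact pairs. Hence $\xi_s\ge\tau-3$ and $\xi_t\le3-\tau$, while inner vertices satisfy $|\xi_v|\le\tau/16+3<\tau-3$. This determines $\sigma$ on the edges to $s$ and $t$. With $\alpha=\tau-10$, every inner vertex satisfies
\begin{equation}\label{eq:inner}
\xi_v=\alpha y_v+f_v+\zeta_v-\sum_{u\ \rm inner}\kappa_{uv}\sigma_{vu}.
\end{equation}
Thus $\xi$ solves \eqref{eq:scalar} on the inner network, with unit masses, unit penalty and loads $\alpha y+f+\zeta$.

Fix $\ell\in\{\pm\beta_2/2\}$. By Lemma~\ref{lem:level}, $\cT=\{\xi>\ell\}$ minimizes $H_\ell$ for this problem. Let $\chi=1$ on $\cT$ and $\chi=-1$ elsewhere. Moving one vertex cannot lower $H_\ell$. So, whenever it is nonzero, the quantity
\begin{equation}\label{eq:field}
\alpha y_v+f_v+\zeta_v-\ell+\sum_{u\ \rm inner}\kappa_{uv}\chi(u)
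\end{equation}
has sign $\chi(v)$.

\emph{Step 3: $\cT$ contains no two opposite literals.} For a set $\mathcal L$ of literals, let $F(\mathcal L)$ be its cut capacity in the subnetwork of literals, minus $\alpha y(\mathcal L)$. Let $\mathcal L^*$ consist of the literals whose opposites are not in $\mathcal L$. By symmetry, $F(\mathcal L^*)=F(\mathcal L)$. Also $(\mathcal L\cap\mathcal L^*)^*=\mathcal L\cup\mathcal L^*$. Submodularity of cuts gives
\[
2F(\mathcal L\cap\mathcal L^*)=F(\mathcal L\cap\mathcal L^*)+F(\mathcal L\cup\mathcal L^*)\le2F(\mathcal L).
\]
The set $\mathcal L\cap\mathcal L^*$ is obtained from $\mathcal L$ by deleting all opposite pairs. If $\cT$ contained such a pair, this deletion would change $H_\ell$ by at most $-2\beta_0+3J\beta_1+N\beta_2+\beta_5<0$. This is a contradiction.

\emph{Step 4: at $c=c_z$, the literals in $\cT$ are exactly those true under $z$.} Here $\alpha=\val z$. Assume the claim for all indices below $j$. Up to an error of at most $2\beta_0$, the quantity \eqref{eq:field} at $v_j^\pm$ is
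\[
\theta^j\Big(\pm\val z+\sum_{l\ne j}\theta^l\chi(v_l^\mp)\Big).
\]
The terms with $l<j$ cancel, so this is within $\frac2{15}\theta^{2j}$ of $\pm z_j\theta^{2j}$. Hence $\chi(v_j^\pm)=\pm z_j$.

\emph{Step 5: evaluation of the formula.} At $g_C$, the quantity \eqref{eq:field} differs by less than $\beta_1$ from $\beta_1(2+\chi_1+\chi_2+\chi_3)$, where the $\chi_i$ belong to the literals of $C$. So $g_C\in\cT$ exactly when one of these literals is in $\cT$. At $o$, it differs by less than $\beta_2$ from $\beta_2(\sum_C\chi(g_C)-J+1)$. So $o\in\cT$ exactly when all $g_C$ are in $\cT$.

Using both values of $\ell$, we find that $\xi_o>\beta_2/2$ at $c_z$ if $z$ satisfies $\Phi$, and $\xi_o\le-\beta_2/2$ at $c_z$ otherwise. If $\Phi$ is unsatisfiable, Step~3 gives $\xi_o\le-\beta_2/2$ throughout $[c_0,\bar c]$.

\emph{Step 6: counting clusters.} By \eqref{eq:inner}, $|\xi_{a_q}|\le2Q\beta_3+3\beta_4<\beta_2/2$. If $\xi_o\le-\beta_2/2$, it follows that $|\xi_{a_q}+2q\beta_3|\le3\beta_4$. These $Q$ values are distinct, so $K\ge Q$.

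If $\xi_o>\beta_2/2$, the edge from $a_q$ to $o$ cancels the bias of $a_q$ in \eqref{eq:inner}. Suppose that the values $\xi_{a_q}$ are not all equal. Summing \eqref{eq:inner} over those attaining their maximum gives at most $\beta_5-\beta_4<0$. Summing over those attaining their minimum gives a positive number. This is impossible, so all the bodies $\cB_{a_q}$ lie in one cluster. Counting this cluster, the literals, the clauses, $o$, $s$, $t$ and the extra rows, we obtain $K(c_z,r)\le2N+J+5$ for satisfying $z$.\qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
For $p=1$, the output partition is the common refinement of the partitions given by the columns. If it has at most $k$ blocks, so does each of them. It therefore suffices to solve the problem for one column $y$, and then to overlay the $n$ lists of intervals. Let $x(c)$ be the fitted column. For rational $c$ it can be computed exactly in polynomial time, since it solves a convex quadratic program \cite{KTK}.

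Let $\pi$ be an ordered partition of $[m]$. Let $\cI_\pi$ be the set of $c>0$ for which every value of $x(c)$ on an earlier block exceeds every value on a later block. Let $\cC_\pi\subseteq\cI_\pi$ be the set on which $x(c)$ is also constant on each block.

Both sets are intervals. By Lemma~\ref{lem:level}, the values on a set $\cT$ exceed all other values exactly when $\cT$ is the unique minimizer of $H_\ell$ for some $\ell$. Being the unique minimizer is a convex condition on $(c,\ell)$, so $\cI_\pi$ is an interval. On $\cC_\pi$, summing \eqref{eq:kkt} over the blocks expresses their values as affine functions of $c$. The remaining conditions are linear in $c$ and in the variables $cw_{ij}\sigma_{ij}$. So $\cC_\pi$ is an interval computable by linear programming, and its finite endpoints have polynomial bit length.

Consequently, there is $B=L^{O(1)}$ such that every nonempty $\cC_\pi$ meets the set $\cR$ of positive fractions with numerator and denominator at most $2^B$.

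\begin{lemma}\label{lem:refine}
Given $\pi$ and a point of $\cI_\pi\cap\cR$, one can compute in time $L^{O(1)}$ a list of ordered partitions $\pi'$, each obtained by splitting one block of $\pi$ in two and each supplied with a point of $\cI_{\pi'}\cap\cR$, such that the intervals $\cI_{\pi'}$ cover $(\cI_\pi\setminus\cC_\pi)\cap\cR$.
\end{lemma}
\begin{proof}
In the penalty $\sum_{i<j}w_{ij}|x_i-x_j|$, replace each absolute value between different blocks by the linear term prescribed by $\pi$. Call the result $\Omega(x)$. It is convex and positively homogeneous. For $c\in\cI_\pi$, the vector $x(c)$ also solves the problem with penalty $\Omega$.

Let $z(c)$ be $x(c)$ minus its block averages. The averages decouple, so $z(c)$ minimizes
\[
G_c(z)=\tfrac12\|z\|_2^2-y^Tz+c\,\Omega(z)
\]
over the vectors that sum to zero on each block. By homogeneity, the minimum is $-\frac12\|z(c)\|_2^2$. Put $\phi(c)=\Omega(z(c))$.

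Let $c<c'$ lie in $\cI_\pi$, and use primes for quantities at $c'$. Strong convexity gives
\begin{equation}\label{eq:mono}
\|z-z'\|_2^2\le(c'-c)(\phi-\phi').
\end{equation}
In particular, $\phi$ is nonincreasing. The inequalities $G_c(z)\le G_c(z')$ and $G_{c'}(z')\le G_{c'}(z)$ give
\begin{equation}\label{eq:value}
(c'-c)\phi'\le\tfrac12\|z\|_2^2,\qquad-(c'-c)\phi\le\tfrac12\|z'\|_2^2.
\end{equation}

Put $\delta=1/(32m^3)$. Divide $\cI_\pi\cap\cR$ into classes according to the sign of $\phi$ and, when $\phi\ne0$, the integer $\lfloor\log_{1+\delta}|\phi|\rfloor$. On $\cR$, the values of $\phi$ are rationals of polynomial bit length. So there are $L^{O(1)}$ classes. Each consists of consecutive elements of $\cR$, by monotonicity. Bisection to accuracy $2^{-2B-1}$, followed by continued fraction rounding, finds the ends of $\cI_\pi\cap\cR$ and then one member of each class, in polynomial time.

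Within a class, $|\phi-\phi'|\le\delta\min(|\phi|,|\phi'|)$. By \eqref{eq:mono} and \eqref{eq:value},
\[
\|z-z'\|_2\le\frac{\max(\|z\|_2,\|z'\|_2)}{8m^{3/2}},\qquad\text{and hence}\qquad
\|z-z'\|_2\le\frac{\min(\|z\|_2,\|z'\|_2)}{7m^{3/2}}.
\]
If $z=0$ at the chosen member, the whole class lies in $\cC_\pi$. Otherwise, the values of $z$ on some block have range at least $\|z\|_2/\sqrt m$. Two consecutive values on that block then differ by at least $\|z\|_2/m^{3/2}$. Split at the widest gap within any block. By the last display, this gap stays positive throughout the class, so the class lies in $\cI_{\pi'}$ for the resulting $\pi'$.
\end{proof}

Start from the partition with one block and apply Lemma~\ref{lem:refine} recursively, to depth $k-1$. This produces $L^{O(k)}$ ordered partitions. Suppose that $\pi^*$ has at most $k$ blocks and $\cC_{\pi^*}\ne\emptyset$, and choose $c\in\cC_{\pi^*}\cap\cR$. Every $\pi$ with $c\in\cI_\pi$ is a coarsening of $\pi^*$. If $\pi\ne\pi^*$, the lemma supplies a child $\pi'$ with $c\in\cI_{\pi'}$. So the recursion reaches $\pi^*$. Computing $\cC_\pi$ for every listed $\pi$ completes the proof.\qed

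\end{document}
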